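# Sharp step size thresholds for systems of variational inequalities on product sets, and an iterative algorithm for common solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cyclic system of $N\ge2$ variational inequalities with $\xi_i$-inverse-strongly monotone mappings and steps $\lambda_i>0$, without the usual restriction $\theta_i:=\lambda_i/(2\xi_i)<1$. To every closed convex set $K$ we attach a region $\Lambda(K)$ of vectors $\theta$. For finite-dimensional $K$ we prove a dichotomy on the Cartesian powers $K^d$. Inside $\Lambda(K)$, solution sets are convex, and a solvable system can be solved to relative residual $\varepsilon$ with $O(1/\varepsilon)$ evaluations of the mappings, independently of $d$. Outside $\Lambda(K)$, solution sets can be disconnected, and in the worst case every randomized algorithm needs exponentially many evaluations to reach a fixed accuracy. We compute the region for affine sets, boxes and balls. For $N=2$ it is given by requiring that the harmonic, the geometric or the arithmetic mean of $\theta_1,\theta_2$, respectively, be at most one. Throughout the region, we also give a strongly convergent algorithm in Hilbert spaces for a hierarchical problem over the common solutions of the system, a split equilibrium problem and a fixed point problem, provided that a common solution exists.

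**MSC:** 47J20; 47H09; 49J40; 90C60

**Keywords:** System of variational inequalities; Step size; Oracle complexity; Hierarchical fixed point problem; Split equilibrium problem

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with metric projection $P_C$. A mapping $B:C\to H$ is $\xi$-inverse-strongly monotone ($\xi$-ism) if $\langle Bx-By,x-y\rangle\ge\xi\|Bx-By\|^2$ for all $x,y\in C$. Equivalently, $I-2\xi B$ is nonexpansive. Throughout, $N\ge2$ and the index $i$ is read modulo $N$. Two problems concern us.

**Problem 1** (System of variational inequalities (SVI)) Given $\lambda_i>0$ and $\xi_i$-ism mappings $B_i$, find $x=(x_1,\dots,x_N)\in C^N$ such that
$$\langle\lambda_iB_ix_i+x_{i+1}-x_i,\;y-x_{i+1}\rangle\ge0,\qquad \forall y\in C,\quad i=1,\dots,N. \tag{1}$$
The case $N=2$ is due to Ceng, Wang and Yao [7]; for general $N$ see [6, 9]. The solution set, denoted by $\mathrm{Sol}$, is the zero set of the residual
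$$\operatorname{res}(x)=\Big(\sum_i\|x_{i+1}-P_C(x_i-\lambda_iB_ix_i)\|^2\Big)^{1/2}.$$
The first components of the solutions are the fixed points of $G=P_C(I-\lambda_NB_N)\cdots P_C(I-\lambda_1B_1)$.

**Problem 2** (Hierarchical common solution problem) Let $T:C\to C$ be nonexpansive. Let $\Gamma=\{p\in EP(F_1):Ap\in EP(F_2)\}$ be the solution set of a split equilibrium problem, and put $\Theta=\Gamma\cap\operatorname{Fix}(G)\cap\operatorname{Fix}(T)$. Given a Lipschitzian, strongly monotone $F:C\to H$, find $w\in\Theta$ with
$$\langle Fw,x-w\rangle\ge0,\qquad\forall x\in\Theta. \tag{2}$$
Zhao, Liu and Sun [19] proposed an iterative algorithm for this problem. Their operator $\mu F-\rho U$ is our $F$.

Problem 1 is posed for all positive steps, and the steps are part of the problem, since changing them changes the solutions. Put
$$\theta_i=\frac{\lambda_i}{2\xi_i}.$$
The methods of [6, 7, 9, 19] depend on the nonexpansiveness of $G$, which is guaranteed when all $\theta_i\le1$. In particular, the proof of [19, Theorem 3.1] uses $\theta_i<1$, although the statement does not list this condition. The composition rules for conically averaged mappings of Bartz, Dao and Phan [4] and Giselsson and Moursi [10] reach further. For $N=2$ they make a relaxed iteration of $G$ applicable when $\theta_i<2$ and $(2-\theta_1)(2-\theta_2)>1$. All of these are sufficient conditions for particular methods. We ask for which steps the system can be solved efficiently by any method.

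The answer depends on the shape of $C$. Let $\Lambda(C)$ be the set of $\theta\in(0,\infty)^N$ such that
$$2\sum_i\langle g_i-g_i',x_i-x_i'\rangle\le\sum_i\frac{\|g_i-g_i'\|^2}{\theta_i} \tag{3}$$
whenever $x_{i+1}=P_C(x_i-g_i)$ and $x'_{i+1}=P_C(x_i'-g_i')$ for all $i$. This condition does not involve the $B_i$. We prove the following.

* If $\theta\in\Lambda(C)$, then (1) is the fixed point problem of a nonexpansive mapping that uses each $B_i$ once. When solutions exist, this gives residual $O(1/n)$ for Problem 1 and strong convergence for Problem 2 (Theorems 3.1 and 3.4).
* If $K$ is finite-dimensional and $\theta\notin\Lambda(K)$, then the worst-case number of evaluations needed on the powers of $K$ grows exponentially with the dimension, at a fixed relative accuracy (Theorem 3.2). Since $\Lambda(K^d)=\Lambda(K)$, this classifies every $\theta$, including those on the boundary.
* The region can be computed (Theorem 3.3). For an integer $\kappa\ge0$, let $\Lambda_\kappa$ consist of all $\theta$ with $\max_i\theta_i\le1$, together with all $\theta$ for which one entry exceeds $1$, the others are less than $1$, and
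$$\kappa+\sum_i\frac{\theta_i}{1-\theta_i}\le0 .$$
Affine sets other than points have region $\Lambda_0$, and non-affine boxes have region $\Lambda_1$. Balls of dimension at least two have region $\Lambda_N$, which is contained in every $\Lambda(C)$.

For $N=2$ the three regions are
$$\frac{2}{1/\theta_1+1/\theta_2}\le1,\qquad \sqrt{\theta_1\theta_2}\le1,\qquad\frac{\theta_1+\theta_2}{2}\le1 .$$
For example, the system with $\lambda_1=8\xi_1$ and $\lambda_2=\xi_2/2$ is easy on cubes and exponentially hard on products of discs.

On $\Lambda_N$, tractability can also be deduced from the monotonicity of the operator on $C^N$ that appears in (1). The example shows that no argument valid for all convex sets can give the larger region for boxes. To our knowledge, the criterion (3), the thresholds and the dichotomy are new.

Several tools are borrowed. Exponential lower bounds for Brouwer fixed points by a hidden path are due to Hirsch, Papadimitriou and Vavasis [11]. Randomized and Euclidean versions are due to Babichenko and Rubinstein [2, 3, 15]. Lemma 2.5 is a variant of these results, which we prove in the form we need by a standard argument with random, almost orthogonal vectors (compare [16]). The continuation argument, and the passage from a violated quadratic inequality to a singular feedback loop, follow ideas from robust control [13, 14]. The outer step for Problem 2 is Yamada's hybrid steepest descent step [18]. For the role of geometry in the tractability of a single variational inequality, see [1].

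Section 2 contains the lemmas. Section 3 proves the main theorems and specializes them to $N=2$. Section 4 concludes.

## 2 Preliminaries

On $H^N$ we use the usual product norm $\|\cdot\|$ and the Hilbert norm $\|x\|_\theta^2=\sum_i\theta_i\|x_i\|^2$. We use freely that $P_C$ is firmly nonexpansive, and that $I-R$ is demiclosed when $R$ is a nonexpansive mapping on a closed convex set [5].

The bifunctions $F_1$ on $C$ and $F_2$ on a closed convex subset of a Hilbert space $H_2$ satisfy the standard conditions (A1)–(A4) of [19]. We need only the following consequence [8]: for $r>0$, the resolvent $R_{r,F_j}$ is everywhere defined, maps into the domain set of $F_j$, is firmly nonexpansive, and has fixed point set $EP(F_j)$.

**Lemma 2.1** ([12]) *Let $R$ be a nonexpansive self-mapping of a closed convex subset of a Hilbert space, and let $Rx^*=x^*$. The iterates $x^{n+1}=\frac1{n+2}x^0+\frac{n+1}{n+2}Rx^n$ satisfy $\|x^n-Rx^n\|\le2\|x^0-x^*\|/(n+1)$.*

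**Lemma 2.2** ([17]) *Suppose that $s_n\ge0$ and $s_{n+1}\le(1-\gamma_n)s_n+\gamma_n\delta_n$, where $\gamma_n\in(0,1)$, $\sum\gamma_n=\infty$ and $\limsup\delta_n\le0$. Then $s_n\to0$.*

From now on, $a_i=1/\theta_i-1$.

**Lemma 2.3** *We have $\theta\in\Lambda_\kappa$ if and only if*
$$\sum_{i=1}^Na_ib_i^2+\sum_{j=1}^\kappa n_j^2\ge0\quad\text{for all real }b_i,n_j\text{ with }\sum_ib_i+\sum_jn_j=0 .$$
*In that case the same inequality holds for vectors in $H$.*

*Proof* Consider a form $\sum c_jt_j^2$ on the hyperplane $\sum t_j=0$, with $c_1<0$. If it is nonnegative, testing with two nonzero coordinates gives $c_j>0$ for $j\ge2$. For such coefficients and fixed $t_1$, its minimum is $\big(c_1+1/\sum_{j\ge2}c_j^{-1}\big)t_1^2$. So the form is nonnegative exactly when $\sum_jc_j^{-1}\le0$. Apply this to the coefficients $a_1,\dots,a_N,1,\dots,1$. For vectors, sum over an orthonormal basis. □

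For $u,h\in H^N$ put $b_i=u_i-h_i$ and $w_i=u_i-b_i/\theta_i$. Expanding the squares gives three expressions for one quadratic form:
$$\begin{aligned}
Q_\theta(u,h)&:=\sum_i\Big(\frac{\|b_i\|^2}{\theta_i}-2\langle b_i,u_i\rangle\Big)\\
&=\sum_i\big(\|h_i\|^2-\|u_{i+1}\|^2\big)+\sum_ia_i\|b_i\|^2\\
&=\|w\|_\theta^2-\|u\|_\theta^2 .
\end{aligned}\tag{4}$$
Call $(u,h)$ a *$C$-pair* if $h_i=v_i-v_i'$ and $u_{i+1}=P_Cv_i-P_Cv_i'$ for some $v,v'\in H^N$. The substitution $v_i=x_i-g_i$ in (3) shows that $\theta\in\Lambda(C)$ if and only if $Q_\theta\ge0$ on all $C$-pairs. In particular,
$$\Lambda(C\times C')=\Lambda(C)\cap\Lambda(C'). \tag{5}$$
Call $(u,h)$ a *tangent pair* if $u_{i+1}=P_C'(v_i)h_i$, where each $v_i$ is a point of differentiability of $P_C$. Tangent pairs are limits of rescaled $C$-pairs.

**Lemma 2.4** (i) *If $\theta\in\Lambda(C)$, then for each $w\in H^N$ the equations*
$$x_{i+1}=P_C\big((1-\theta_i)x_i+\theta_iw_i\big),\qquad i=1,\dots,N, \tag{6}$$
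*have exactly one solution $x=\Phi(w)$. The mapping $\Phi:H^N\to C^N$ is nonexpansive for $\|\cdot\|_\theta$.*

(ii) *If $\dim H<\infty$ and $Q_\theta\ge0$ on all tangent pairs, then $\theta\in\Lambda(C)$.*

*Proof* We prove both parts together. Choose $t_0\in(0,1]$ with $t_0\theta_i\le1$ for all $i$. For $t\in[t_0,1]$ define
$$X(v)_i=P_Cv_{i-1},\qquad\Psi_t(v)_i=P_Cv_{i-1}+\frac{v_i-P_Cv_{i-1}}{t\theta_i}.$$
The solutions of (6) are exactly the points $X(v)$ with $\Psi_1(v)=w$. By (4), the $C$-pair arising from $v,v'$ satisfies
$$t\big(\|\Psi_tv-\Psi_tv'\|_\theta^2-\|Xv-Xv'\|_\theta^2\big)=Q_{t\theta}(u,h)\ge Q_\theta(u,h). \tag{7}$$
The same relation holds for derivatives and tangent pairs.

Call $t$ *regular* if $\Psi_t$ is a bijection with Lipschitzian inverse. The equation $\Psi_t(v)=w$ reads
$$v_i=(1-t\theta_i)X(v)_i+t\theta_iw_i. \tag{8}$$
For $t=t_0$ the right side is a strict contraction of $v$ in the product norm, so $t_0$ is regular.

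If $t$ is regular, then $\Phi_t=X\circ\Psi_t^{-1}$ is nonexpansive for $\|\cdot\|_\theta$. Under the hypothesis of (i), this is (7). Under the hypothesis of (ii), we use Rademacher's theorem and the fact that $\Psi_t$ maps null sets to null sets. For almost every $w$, the mapping $\Psi_t^{-1}$ is differentiable at $w$, and $P_C$ is differentiable at every component of $\Psi_t^{-1}(w)$. The chain rule and the tangent form of (7) give $\|\Phi_t'(w)\|_\theta\le1$ at these points. Since $\Phi_t$ is Lipschitzian, it is nonexpansive.

By (8), the Lipschitz constants of $\Psi_t^{-1}$ are therefore bounded uniformly over regular $t$. Moreover, $\Psi_s-\Psi_t$ has Lipschitz constant $O(|s-t|)$ on $[t_0,1]$. By the contraction principle, every $s$ within a fixed distance of a regular $t$ is regular. Hence $t=1$ is regular and $\Phi_1$ is nonexpansive. This proves (i), and (7) with $t=1$ gives (ii). □

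**Lemma 2.5** *For all sufficiently large $d$ the following holds. For every randomized algorithm that makes at most $e^{d/300}$ evaluations, there is a mapping $f:[-1,1]^d\to[-1,1]^d$, $250$-Lipschitzian for the Euclidean norm, on which the algorithm outputs a point $z$ with $\|z-f(z)\|\le\sqrt d/200$ with probability less than $1/2$.*

*Proof* In this proof $(z,z')=d^{-1}\sum_jz_jz_j'$ and $|z|=(z,z)^{1/2}$.

*Step 1. Construction.* Let $p_0,\dots,p_M\in\{\pm1\}^d$ satisfy
$$|(p_j,p_l)|\le1/8\qquad(j\ne l). \tag{9}$$
Then $|\sum c_jp_j|^2\ge\frac12\sum c_j^2$ whenever at most five coefficients are nonzero. Let $\gamma:[0,M]\to[-1,1]^d$ be the polygonal path with $\gamma(j)=p_j$, extended by constants to $\mathbb R$. It is $2$-Lipschitzian. Treating equal, adjacent and nonadjacent segments separately, we find
$$|\gamma(t)-\gamma(t')|\ge\tfrac12\min\{|t-t'|,1\},\qquad t,t'\in[0,M]. \tag{10}$$

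Let $\rho(z)$ be the distance from $z$ to the path, attained at $t_0\in[0,M]$. Call $t\in[0,M]$ *admissible* for $z$ if $|z-\gamma(t)|\le1/5$. When $\rho(z)\le1/20$, put
$$\tau(z)=\max\{t+1-84|z-\gamma(t)|:t\text{ admissible}\}.$$
By (10), every admissible $t$ satisfies $|t-t_0|\le4|z-\gamma(t)|$. Thus
$$t_0+1-84\rho\le\tau\le t_0+1-80\rho, \tag{11}$$
and a maximizer has $|z-\gamma(t)|\le84\rho/80<1/10$. Such a maximizer remains admissible for points within $1/10$ of $z$. So $\tau$ is locally $84$-Lipschitzian on its domain.

Let $\chi$ equal $1$ on $[0,1/40]$, equal $0$ on $[1/20,\infty)$, and be affine in between. Define
$$f(z)=p_0+\chi(\rho(z))\big(\gamma(\tau(z))-p_0\big),$$
with $f(z)=p_0$ when $\rho(z)>1/20$. This mapping takes values in the cube. Its local, and hence global, Lipschitz constant is at most $2\cdot40+2\cdot84<250$.

*Step 2. Approximate fixed points lie at the end of the path.* Let $|z-f(z)|\le1/200$.

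Suppose that $f(z)$ is not on the path. Then $1/40<\rho<1/20$ and, by (11), $0<\tau\le t_0-1$. Write $t_0=j+b$ with an integer $j\ge1$ and $0\le b<1$. In $\gamma(t_0)-f(z)$, the coefficient of $p_j$ is at least $1-2b$, and that of $p_{j+1}$ is $b$. One of them is at least $1/3$, so $|\gamma(t_0)-f(z)|\ge1/(3\sqrt2)$. This contradicts $|\gamma(t_0)-f(z)|\le1/20+1/200$.

Hence $f(z)$ is on the path. It follows that $\rho\le1/200$, that $f(z)=\gamma(\tau)$ with $\tau>t_0+1/2$, and that $|\gamma(\tau)-\gamma(t_0)|\le1/100$. By (10), $t_0\ge M-1/50$.

If $t$ is admissible for any point $z$ and $j$ is an integer nearest to $t$, then
$$(z,p_j)\ge\tfrac12-\tfrac1{16}-\tfrac15>\tfrac15. \tag{12}$$
So every approximate fixed point satisfies $(z,p_M)>1/5$.

*Step 3. The end is hidden.* Suppose that $j+2\le M$ and $(z,p_l)\le1/5$ for all $l>j$. By (12), every admissible $t$ is at most $j+1/2$. Hence $f(z)$ is unchanged if the path is cut off at $p_{j+2}$.

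Take $q=\lfloor e^{d/300}\rfloor$ and $M=2q+1$, and draw the $p_j$ independently and uniformly. Run the algorithm, answering its $n$th query $z_n$ from the path cut off at $p_{2n}$. Let $z_{q+1}$ be its output. Then $z_n$ is independent of $p_l$ for $l>2n-2$. By Hoeffding's inequality, outside an event of probability at most
$$(M+1)^2\big(e^{-d/128}+e^{-d/50}\big)=o(1),$$
condition (9) holds and $(z_n,p_l)\le1/5$ for all $n\le q+1$ and $l>2n-2$. In that case the run coincides with the run on $f$, and it fails by Step 2. Averaging over the paths that satisfy (9) gives the required $f$. □

## 3 Main results

**Theorem 3.1** *Let $\theta\in\Lambda(C)$, let $B_i:C\to H$ be $\xi_i$-ism, and define $R:C^N\to C^N$ by*
$$Rx=\Phi(x_1-2\xi_1B_1x_1,\dots,x_N-2\xi_NB_Nx_N). \tag{13}$$
*Then $R$ is nonexpansive for $\|\cdot\|_\theta$ and $\operatorname{Fix}(R)=\mathrm{Sol}$. In particular, $\mathrm{Sol}$ and $\operatorname{Fix}(G)$ are closed and convex. If $\mathrm{Sol}\neq\emptyset$ and $x^0\in C^N$, the iterates $x^{n+1}=\frac1{n+2}x^0+\frac{n+1}{n+2}Rx^n$ satisfy*
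$$\operatorname{res}(x^n)\le2\big(1+\max_i|1-\theta_i|\big)\sqrt{\frac{\max_i\theta_i}{\min_i\theta_i}}\;\frac{\operatorname{dist}(x^0,\mathrm{Sol})}{n+1}.$$

*Proof* Each $I-2\xi_iB_i$ is nonexpansive, so $R$ is nonexpansive by Lemma 2.4. With $w_i=x_i-2\xi_iB_ix_i$ we have
$$x_i-\lambda_iB_ix_i=(1-\theta_i)x_i+\theta_iw_i .$$
Thus $x$ solves (1) if and only if it solves (6) for this $w$, that is, if and only if $x=Rx$. The set $\operatorname{Fix}(G)$ is convex as a linear image of $\mathrm{Sol}$, and it is closed because $G$ is continuous.

For $y=Rx$, equation (6) gives $\|y_{i+1}-P_C(x_i-\lambda_iB_ix_i)\|\le|1-\theta_i|\,\|y_i-x_i\|$. Hence
$$\operatorname{res}(x)\le\big(1+\max_i|1-\theta_i|\big)\|x-Rx\|. \tag{14}$$
Now apply Lemma 2.1 in the norm $\|\cdot\|_\theta$. □

*Remark 3.1* Computing $\Phi$ requires no evaluation of the $B_i$. It is also inexpensive in the three main cases. Put $p=\prod_i(1-\theta_i)$, and note that $p<1$ on $\Lambda_0$.

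* For a box, (6) splits into coordinates. In one coordinate, the composition of the $N$ clipped affine functions has the form $t\mapsto P_J(pt+q)$, with an interval $J$ and a number $q$ found in $O(N)$ operations. Its fixed point is $P_J(q/(1-p))$.
* For an affine set the same formula holds, with $J=C$ and a vector $q$.
* For arbitrary $C$ and $\theta\in\Lambda_N$, (6) is an affine variational inequality on $C^N$ whose quadratic form is
$$\tfrac12\sum_i(1-\theta_i)\|u_i-u_{i+1}\|^2+\tfrac12\sum_i\theta_i\big(\|u_i\|^2+\|u_{i+1}\|^2\big).$$
The first sum is nonnegative by the argument of Lemma 2.3. The problem is therefore strongly monotone, and the projection method solves it at a linear rate.

We turn to the converse. An algorithm knows $C$, $\lambda_i$ and $\xi_i$, and it has access to the $B_i$ through evaluations at points of its choice. Projections, randomness and all other computations are free.

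**Theorem 3.2** *Let $K\subset\mathbb R^m$ be nonempty, closed and convex, and let $\theta\notin\Lambda(K)$.*

(a) *For $C=K^2$ there are $\xi_i$-ism mappings $B_i$ such that $\mathrm{Sol}$ is disconnected.*

(b) *There is $\varepsilon>0$, depending only on $K$ and $\theta$, with the following property. For all large $d$ and $C=K^{2d}$, there are $x^0\in C^N$ and $D>0$ such that every randomized algorithm making at most $e^{d/300}$ evaluations fails on some instance. More precisely, there are $\xi_i$-ism mappings $B_i$ with $\mathrm{Sol}\ne\emptyset$ and $\operatorname{dist}(x^0,\mathrm{Sol})\le D$ for which the output satisfies $\operatorname{res}\le\varepsilon D$ with probability less than $1/2$.*

*In both parts the $B_i$ can be chosen strongly monotone and defined on the whole space.*

*Proof* The plan is to construct a system on $K^2$ that reproduces a scalar input as its output, and then to couple $d$ copies through an arbitrary Lipschitzian mapping. Put $E=\mathbb R^{2m}$ and $P=P_{K\times K}$. On $E^N$ write $|x|_\infty=\max_i\|x_i\|$.

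*Step 1. We find a singular linearization.*

By Lemma 2.4(ii), $K$ has a tangent pair with $Q_\theta<0$. For this pair the numbers
$$\sigma_i=2\langle b_i,u_i\rangle-\|b_i\|^2/\theta_i$$
have positive mean $\bar\sigma$. In particular $u\ne0$, so $K$ is not a point. We use the second copy of $K$ to make every $\sigma_i$ positive.

Choose reals $t_i$ with $\sigma_i+2(t_i-t_{i+1})=\bar\sigma$ for all $i$. At a relative interior point of $K$, the derivative of $P_K$ is the orthogonal projection onto the direction space of $K$. For a unit vector $e$ in that space and $s>0$, the vectors
$$u_i'=(s+t_i/s)e,\qquad h_i'=u_{i+1}'$$
therefore form a tangent pair. Its contribution to $\sigma_i$ is $2(t_i-t_{i+1})+O(s^{-2})$. Take the direct sum of the two pairs, with $s$ large.

We obtain points $\bar v_i\in E$ with derivatives $\Pi_i=P'(\bar v_i)$, and vectors with $u_{i+1}=\Pi_ih_i$ and $\sigma_i>0$ for every $i$. The last inequality says that $\|w_i\|<\|u_i\|$, where $w_i=u_i-b_i/\theta_i$. So there are matrices $W_i^*$ of operator norm less than $1$ with $W_i^*u_i=w_i$.

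Let $\mathcal W$ be the open convex set of tuples $W=(W_1,\dots,W_N)$ with all $\|W_i\|<1$. Define a linear operator on $E^N$ by
$$(L_Wx)_{i+1}=x_{i+1}-\Pi_i\big((1-\theta_i)x_i+\theta_iW_ix_i\big).$$
Then $L_{W^*}u=0$, so $L_{W^*}$ is singular.

*Step 2. We isolate one scalar variable.*

Let $W_i^\infty=(1-\delta)I$, with $\delta\in(0,1)$ so small that every $\zeta_i=1-\delta\theta_i$ lies in $(0,1)$. Put $\zeta=\max_i\zeta_i$. Since $\|\Pi_i\|\le1$, the operator $L_{W^\infty}$ is invertible.

Join $W^\infty$ to $W^*$ by a polygonal path in $\mathcal W$, each segment of which changes a single matrix entry. All matrices on this path have norm at most $1-3\mu$ for some $\mu>0$. Let $W^1$ be the first point of the path at which $L_W$ is singular. Choose $W^0$ slightly before $W^1$ on the same segment. The two tuples differ in only one position $k$, and we can arrange that
$$W_k^1-W_k^0=g\ell^{\mathsf T},\qquad250\,\|g\|\,\|\ell\|\le\mu, \tag{15}$$
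with $g,\ell\in E$.

Let $\hat g\in E^N$ have component $\theta_k\Pi_kg$ in position $k+1$ and zero elsewhere. Then $L_{W^1}x=L_{W^0}x-\langle\ell,x_k\rangle\hat g$. A nonzero null vector of $L_{W^1}$ thus satisfies $x=\langle\ell,x_k\rangle L_{W^0}^{-1}\hat g$. Consequently,
$$\big\langle\ell,(L_{W^0}^{-1}\hat g)_k\big\rangle=1. \tag{16}$$
Both (15) and (16) are preserved when $(g,\ell)$ is replaced by $(sg,\ell/s)$.

*Step 3. We exclude unwanted solutions by a global estimate.*

Parametrize the path from $W^0$ back to $W^\infty$ as $W(t)$, with $W(t)=W^0$ for $t\le0$ and $W(t)=W^\infty$ for $t\ge1$. Let $L$ be a Lipschitz constant of all the functions $W_i(\cdot)$. By compactness there is $\nu>0$ such that
$$|L_{W(t)}x|_\infty\ge\nu|x|_\infty\quad\text{for all }t\text{ and }x .$$
Put
$$M=\max_i(|1-\theta_i|+\theta_i)\ge1,\qquad\eta=\min\Big\{\frac1{2NM^N},\frac{1-\zeta}2,\frac\nu4\Big\}.$$
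Choose $\beta>0$ with $L\beta\le\mu$ and $ML\beta\log(2M^N)\le\nu/4$. Define mappings of $E$ by
$$Y_i(y)=W_i(\beta\log\|y\|)\,y,\quad Y_i(0)=0,\qquad Z_i=(1-\theta_i)I+\theta_iY_i .$$
For $\|y\|\ge\|y'\|>0$ we have $\|y'\|\log(\|y\|/\|y'\|)\le\|y-y'\|$. Hence $Y_i$ is $(1-2\mu)$-Lipschitzian. Moreover:

* $\|Z_i(y)\|\le M\|y\|$ for all $y$;
* $Y_i(y)=W_i^0y$ for $\|y\|\le1$;
* $Z_i(y)=\zeta_iy$ for $\|y\|\ge e^{1/\beta}$.

For $r>0$ define the rescaled projections
$$p_i(y)=\frac{P(\bar v_i+ry)-P\bar v_i}{r}.$$
They are nonexpansive and vanish at $0$. Put $\varrho=2M^Ne^{1/\beta}$. Since $P$ is differentiable at each $\bar v_i$,
$$\|p_i(y)-\Pi_iy\|\le\omega(r)\|y\|\quad\text{for }\|y\|\le M\varrho,\qquad\text{where }\omega(r)\to0\text{ as }r\to0. \tag{17}$$
Let $r$ be so small that $M\omega(r)\le\nu/4$. Put $\mathcal L(x)_{i+1}=x_{i+1}-p_i(Z_i(x_i))$. We claim that
$$|\mathcal L(x)|_\infty\ge\eta|x|_\infty,\qquad\forall x\in E^N. \tag{18}$$

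Suppose that (18) fails at $x$. Then $\|x_{i+1}\|\le M\|x_i\|+\eta|x|_\infty$ for all $i$. Iterating from any index to an index of maximal norm gives $|x|_\infty\le M^N\|x_i\|+NM^N\eta|x|_\infty$. So
$$\|x_i\|\ge\frac{|x|_\infty}{2M^N}\quad\text{for all }i. \tag{19}$$

If $|x|_\infty\ge\varrho$, then $Z_i(x_i)=\zeta_ix_i$ for all $i$. This gives $|x|_\infty\le(\zeta+\eta)|x|_\infty$, which is impossible.

If $|x|_\infty<\varrho$, put $t=\beta\log|x|_\infty$. By (19),
$$\|Y_i(x_i)-W_i(t)x_i\|\le L\beta\log(2M^N)\,|x|_\infty .$$
Together with (17), this yields
$$|L_{W(t)}x|_\infty\le\big(\eta+M\omega(r)+ML\beta\log(2M^N)\big)|x|_\infty\le\tfrac34\nu|x|_\infty,$$
which is also impossible. This proves (18).

*Step 4. We show that one block reproduces its input.*

Rescale $(g,\ell)$ so that $\theta_k\|g\|\le\eta/2$. Then fix $r$ so small that, in addition, $\|\ell\|(M+1)\omega(r)/\nu\le1/400$. For $x\in E^N$ and $\varphi\in[-1,1]$, define $e=e(x,\varphi)\in E^N$ by
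$$e_{i+1}=x_{i+1}-p_i\big(Z_i(x_i)+\mathbf 1_{i=k}\,\theta_k\varphi g\big).$$
With $c_1=2(\|\ell\|+1)/\eta$, we claim that
$$|x|_\infty\le\frac12+\frac{|e|_\infty}\eta,\qquad|\langle\ell,x_k\rangle-\varphi|\le\frac1{400}+c_1|e|_\infty. \tag{20}$$

The first inequality follows from (18), because $|\mathcal L(x)|_\infty\le|e|_\infty+\eta/2$. If $|e|_\infty>\eta/2$, it implies
$$|\langle\ell,x_k\rangle-\varphi|\le\|\ell\|\,|x|_\infty+1\le c_1|e|_\infty .$$
If $|e|_\infty\le\eta/2$, then $|x|_\infty\le1$, so $Y_i(x_i)=W_i^0x_i$. The arguments of the $p_i$ then have norm at most $M+1\le M\varrho$, and (17) gives
$$|L_{W^0}x-\varphi\hat g|_\infty\le|e|_\infty+(M+1)\omega(r).$$
Applying $L_{W^0}^{-1}$ and using (16), we obtain the second inequality in (20).

*Step 5. We encode an arbitrary fixed point problem.*

Let $f:[-1,1]^d\to[-1,1]^d$ be $250$-Lipschitzian, and let $C=K^{2d}\subset E^d$. Write the $j$th block of the $i$th unknown $X_i\in E^d$ as
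$$X_i^j=P\bar v_{i-1}+rx_i^j .$$
Let $z=z(X_k)$ be the projection of $(\langle\ell,x_k^j\rangle)_{j\le d}$ onto $[-1,1]^d$. Define $B_i$ by
$$\lambda_i(B_iX_i)^j=P\bar v_{i-1}-\bar v_i+r\theta_i\Big(x_i^j-Y_i(x_i^j)-\mathbf 1_{i=k}\,f_j(z)\,g\Big). \tag{21}$$
By (15), the mapping $x_i\mapsto\big(Y_i(x_i^j)+\mathbf 1_{i=k}f_j(z)g\big)_j$ is $(1-\mu)$-Lipschitzian. Since $\lambda_i/\theta_i=2\xi_i$, so is $I-2\xi_iB_i$. Hence $B_i$ is $\xi_i$-ism and strongly monotone. One evaluation of $B_i$ uses at most one evaluation of $f$.

The $j$th block of $X_{i+1}-P_C(X_i-\lambda_iB_iX_i)$ equals $r\,e(x^j,f_j(z))_{i+1}$. Since $f(z)$ lies in the cube, (20) gives
$$\|z-f(z)\|\le\frac{\sqrt d}{400}+\frac{c_1}r\operatorname{res}(X). \tag{22}$$

The system has a solution. Indeed,
$$\big\|p_i\big(Z_i(y)+\mathbf 1_{i=k}\theta_k\varphi g\big)\big\|\le\zeta\|y\|+c_2$$
for a constant $c_2$, all $y\in E$ and all $|\varphi|\le1$. So Brouwer's theorem applies on a product of balls of radius $c_2/(1-\zeta)$. By (20), every solution has $|x^j|_\infty\le1/2$ for all $j$. It therefore lies within $D=r\sqrt{Nd}$ of the point $x^0\in C^N$ whose $i$th component has all blocks equal to $P\bar v_{i-1}$. Neither $x^0$ nor $D$ depends on $f$.

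Put $\varepsilon=1/(400c_1\sqrt N)$. By (22), a point with $\operatorname{res}(X)\le\varepsilon D$ yields $\|z-f(z)\|\le\sqrt d/200$. Lemma 2.5 now proves (b).

For (a), take $d=1$ and $f(z)=P_{[-1,1]}(2z)$. The systems built from the constant mappings $1$ and $-1$ have solutions, and by (22) these have $z$ within $1/400$ of $1$ and $-1$, respectively. At those points $f$ agrees with the constant, so both also solve the system built from $f$. By (22), no solution of that system has $z=1/2$. As $z$ depends continuously on $X$, the set $\mathrm{Sol}$ is disconnected. □

Next we compute the regions.

**Theorem 3.3** (a) *For every $C$ we have $\Lambda_N\subset\Lambda(C)$. Equality holds if $C$ is a ball of positive radius and $\dim H\ge2$.*

(b) *If $C$ is affine and is not a point, then $\Lambda(C)=\Lambda_0$.*

(c) *If $C\subset\mathbb R^m$ is not affine, then $\Lambda(C)\subset\Lambda_1$. Equality holds if, in addition, $C$ is a product of closed intervals, bounded or not.*

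*Proof* We use the second expression in (4).

(a) For a $C$-pair put $n_i=h_i-u_{i+1}$. Firm nonexpansiveness gives $\|h_i\|^2-\|u_{i+1}\|^2\ge\|n_i\|^2$. Also $\sum b_i+\sum n_i=0$. Lemma 2.3 therefore gives $\Lambda_N\subset\Lambda(C)$.

For a ball, we may restrict to a plane through its center and assume that $C$ is the unit disc. For a unit vector $\omega$ and $s>0$, the derivative of $P_C$ at $(1+s)\omega$ is $(1+s)^{-1}$ times the projection onto $\omega^\perp$. Let $s\to0$. It follows that, if $\theta\in\Lambda(C)$, then $Q_\theta(u,h)\ge0$ whenever each $u_{i+1}$ is the projection of $h_i$ onto some line through $0$.

Let $\beta_i,n_i$ be reals with $\sum_i(\beta_i+n_i)=0$. Choose $\phi_i$ with $\phi_{i+1}=\phi_i-\beta_i-n_i$. Write $e(\phi)=(\cos\phi,\sin\phi)$, and for small $t$ put
$$u_i=e(t\phi_i),\qquad h_i=\frac{e(t(\phi_i-\beta_i))}{\cos(tn_i)}.$$
Then $u_{i+1}$ is the projection of $h_i$ onto $\mathbb Ru_{i+1}$, and
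$$Q_\theta(u,h)=t^2\sum_i(n_i^2+a_i\beta_i^2)+o(t^2).$$
By Lemma 2.3, $\theta\in\Lambda_N$.

(b) Let $V\ne\{0\}$ be the direction space of $C$. The $C$-pairs are exactly those with $u_{i+1}=P_Vh_i$, and for them
$$Q_\theta(u,h)=\sum_ia_i\|u_i-u_{i+1}\|^2+\sum_i\frac{\|P_{V^\perp}h_i\|^2}{\theta_i}.$$
The differences $u_i-u_{i+1}$ are arbitrary vectors of $V$ with sum zero, and the components $P_{V^\perp}h_i$ may be taken to be zero. Apply Lemma 2.3 with $\kappa=0$.

(c) The set $C$ has a relative boundary point, and at that point it has an outer unit normal $e$ lying in its direction space. Given small reals $\beta_i$, put
$$u_1=0,\qquad h_i=u_i-\beta_ie\quad(1\le i\le N),\qquad u_{i+1}=h_i\quad(i<N).$$
This is a $C$-pair: take $v_i,v_i'$ in the relative interior of $C$ for $i<N$, and take $v_N,v_N'$ on the normal ray. Its value is $Q_\theta=(\sum\beta_i)^2+\sum a_i\beta_i^2$. By homogeneity and Lemma 2.3, $\Lambda(C)\subset\Lambda_1$.

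By (5), it remains to prove $\Lambda_1\subset\Lambda(C)$ when $C\subset\mathbb R$ is a closed interval. Let $\theta\in\Lambda_1$ and let $(u,h)$ be a $C$-pair. Each $u_{i+1}$ lies between $0$ and $h_i$. Put
$$q=\Big(\sum_i(h_i^2-u_{i+1}^2)\Big)^{1/2},$$
so that $Q_\theta=q^2+\sum a_ib_i^2$. If all $a_i\ge0$, we are done. Otherwise we may assume, after a cyclic shift, that $a_1<0$. We claim that
$$|b_1|\le q+\sum_{i\ge2}|b_i|. \tag{23}$$

After changing all signs if necessary, assume $h_1\ge u_1$. Consider the walk on the real line
$$h_1\to u_2\to h_2\to u_3\to\dots\to h_N\to u_1 .$$
Its downward moves cover the interval $(u_1,h_1)$, which has length $|b_1|$. The moves $u_i\to h_i$ have total length $\sum_{i\ge2}|b_i|$. A move $h_i\to u_{i+1}$ goes toward $0$ without crossing it, so if it is downward it lies in $[0,\infty)$. The union $U$ of these downward moves therefore has Lebesgue measure $|U|$ satisfying
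$$|U|^2\le\int_U2t\,dt\le q^2 .$$
This proves (23). By the Cauchy–Schwarz inequality and the definition of $\Lambda_1$,
$$b_1^2\le\Big(1+\sum_{i\ge2}\frac1{a_i}\Big)\Big(q^2+\sum_{i\ge2}a_ib_i^2\Big)\le-\frac1{a_1}\Big(q^2+\sum_{i\ge2}a_ib_i^2\Big).$$
Hence $Q_\theta\ge0$. □

We now solve Problem 2 on the whole of $\Lambda(C)$. The operator $F$ acts on only one of the $N$ components, so it is not strongly monotone on the product space. The residual bound (14) makes up for this.

**Theorem 3.4** *In the setting of Problem 2, let $\theta\in\Lambda(C)$ and $\Theta\ne\emptyset$. Let $A:H\to H_2$ be bounded and linear, and let $r,\gamma>0$ with $\gamma\|A\|^2<1$. Put*
$$J=R_{r,F_1}\big(I+\gamma A^*(R_{r,F_2}-I)A\big).$$
*On $C^N$, let $R_1$ be the mapping (13), and let*
$$R_2x=(Tx_1,x_2,\dots,x_N),\qquad R_3x=(Jx_1,x_2,\dots,x_N).$$
*For $x^0\in C^N$, define*
$$\begin{cases}y^n=\frac12x^n+\frac16(R_1x^n+R_2x^n+R_3x^n),\\[3pt] x^{n+1}=\big(P_C(y_1^n-\alpha_nFy_1^n),\,y_2^n,\dots,y_N^n\big),\end{cases}$$
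*where $\alpha_n>0$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then (2) has a unique solution $w$, and $x^n$ converges strongly to the solution of (1) whose first component is $w$.*

*Proof* *Step 1. We identify the fixed points.*

Since $I-R_{r,F_2}$ is firmly nonexpansive, $J$ is nonexpansive. For $p\in\Gamma$ we have $Jp=p$ and
$$\|Jx-p\|^2\le\|x-p\|^2-\gamma(2-\gamma\|A\|^2)\|(I-R_{r,F_2})Ax\|^2 .$$
Hence $\operatorname{Fix}(J)=\Gamma$. By Theorem 3.1, $\Theta$ is closed and convex, so (2) has a unique solution $w$. Let $\bar w\in\mathrm{Sol}$ have first component $w$. The mappings $R_j$ are nonexpansive for $\|\cdot\|_\theta$. Their common fixed points are the solutions of (1) with first component in $\Theta$.

*Step 2. We derive a recursion.*

Put $s_n=\|x^n-\bar w\|_\theta^2$ and $\Delta_n=\sum_j\|x^n-R_jx^n\|_\theta^2$. Since $y^n$ is the mean of the three points $\frac12(x^n+R_jx^n)$,
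$$\|y^n-\bar w\|_\theta^2\le s_n-\Delta_n/12 .$$
For every $x\in C^N$,
$$\|x_{i+1}-\bar w_{i+1}\|\le(|1-\theta_i|+\theta_i)\|x_i-\bar w_i\|+\operatorname{res}(x).$$
Iterating this, and using (14) and $\|x^n-y^n\|_\theta^2\le\Delta_n$, we obtain a constant $c$ such that
$$s_n\le c\big(\|y_1^n-w\|^2+\Delta_n\big). \tag{24}$$

Let $\eta$ and $L$ be the strong monotonicity and Lipschitz constants of $F$. Then
$$\langle Fy,y-w\rangle\ge\eta\|y-w\|^2+\langle Fw,y-w\rangle,\qquad\|Fy\|^2\le2L^2\|y-w\|^2+2\|Fw\|^2 .$$
So, for large $n$,
$$s_{n+1}\le s_n-\frac{\Delta_n}{12}-\theta_1\eta\alpha_n\|y_1^n-w\|^2+\alpha_ne_n,$$
where $e_n=2\theta_1\big(\langle Fw,w-y_1^n\rangle+\alpha_n\|Fw\|^2\big)$. Put $c'=\theta_1\eta/c$. By (24), for large $n$,
$$s_{n+1}\le(1-c'\alpha_n)s_n+\alpha_n\Big(e_n-\frac{\Delta_n}{24\alpha_n}\Big). \tag{25}$$
Since $|e_n|=O(1+\sqrt{s_n})$, we have $e_n\le c's_n/2+O(1)$. Thus (25) shows that $\{s_n\}$, and hence $\{e_n\}$, is bounded.

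*Step 3. We pass to the limit.*

Suppose that $e_n-\Delta_n/(24\alpha_n)\ge\delta>0$ along a subsequence. Along it, $\Delta_n\le24\alpha_ne_n\to0$. By demiclosedness, a further subsequence of $x^n$ converges weakly to a common fixed point $z$ of the $R_j$, and $y^n$ has the same weak limit. Then $z_1\in\Theta$, and by (2),
$$e_n\to2\theta_1\langle Fw,w-z_1\rangle\le0 .$$
This is a contradiction. Lemma 2.2 applied to (25) now gives $s_n\to0$. □

**Corollary 3.1** *Let $N=2$, and consider one of the following families of constraint sets.*

| Constraint sets, $d\ge1$ | Condition |
|---|---|
| $\mathbb R^d$ | $\xi_1/\lambda_1+\xi_2/\lambda_2\ge1$ |
| $[0,1]^d$, or $[0,\infty)^d$ | $\lambda_1\lambda_2\le4\xi_1\xi_2$ |
| products of $d$ unit discs, or all closed convex subsets of $\mathbb R^d$ | $\lambda_1/\xi_1+\lambda_2/\xi_2\le4$ |

*If the condition holds, every solution set is convex. Moreover, when a solution exists, $O(1/\varepsilon)$ evaluations give $\operatorname{res}\le\varepsilon\operatorname{dist}(x^0,\mathrm{Sol})$, with a constant depending only on $\theta$.*

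*If the condition fails, some solution set is disconnected. Moreover, for some fixed $\varepsilon>0$, every randomized algorithm that reaches this accuracy with probability at least $1/2$ needs $e^{\Omega(d)}$ evaluations in the worst case, as $d\to\infty$ through even values.*

*Proof* For $\theta_1>1>\theta_2$, multiply the inequality defining $\Lambda_\kappa$ by the negative number $(1-\theta_1)(1-\theta_2)$. For $\kappa=0,1,2$ this gives, respectively,
$$\theta_1+\theta_2\ge2\theta_1\theta_2,\qquad\theta_1\theta_2\le1,\qquad\theta_1+\theta_2\le2 .$$
All three hold when both $\theta_i\le1$. All three fail when one $\theta_i$ exceeds $1$ and the other is at least $1$. Now apply (5) and Theorems 3.1–3.3. □

## 4 Conclusion

On the powers of any finite-dimensional closed convex set, inequality (3) separates the steps for which system (1) has a dimension-free $O(1/\varepsilon)$ method from those for which it needs exponentially many evaluations. For two inequalities, the threshold is a harmonic mean without constraints, a geometric mean on boxes, and an arithmetic mean over general convex sets. On the tractable side, including its boundary, a consistent hierarchical common solution problem has a strongly convergent algorithm in any Hilbert space.

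The lower bound uses product sets and general nonlinear inverse-strongly monotone mappings. It does not settle the complexity on a single high-dimensional ball, or when the $B_i$ are required to be affine or to be gradients.

## References

1. Anagnostides, I., Panageas, I., Yan, J.: On the role of geometry in solving variational inequalities. arXiv:2611.04151 (2026)
2. Babichenko, Y.: Query complexity of approximate Nash equilibria. J. ACM **63**(4), Article 36 (2016)
3. Babichenko, Y., Rubinstein, A.: Communication complexity of approximate Nash equilibria. In: Proc. 49th ACM STOC, pp. 878–889 (2017)
4. Bartz, S., Dao, M.N., Phan, H.M.: Conical averagedness and convergence analysis of fixed point algorithms. J. Glob. Optim. **82**, 351–373 (2022)
5. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
6. Cai, G., Bu, S.: Hybrid algorithm for generalized mixed equilibrium problems and variational inequality problems and fixed point problems. Comput. Math. Appl. **62**, 4772–4782 (2011)
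7. Ceng, L.C., Wang, C.Y., Yao, J.C.: Strong convergence theorems by a relaxed extragradient method for a general system of variational inequalities. Math. Methods Oper. Res. **67**, 375–390 (2008)
8. Combettes, P.L., Hirstoaga, S.A.: Equilibrium programming in Hilbert spaces. J. Nonlinear Convex Anal. **6**, 117–136 (2005)
9. Deepho, J., Martínez-Moreno, J., Sitthithakerngkiet, K., Kumam, P.: Convergence analysis of hybrid projection with Cesàro mean method for the split equilibrium and general system of finite variational inequalities. J. Comput. Appl. Math. **318**, 658–673 (2017)
10. Giselsson, P., Moursi, W.M.: On compositions of special cases of Lipschitz continuous operators. Fixed Point Theory Algorithms Sci. Eng. **2021**, Article 25 (2021)
11. Hirsch, M.D., Papadimitriou, C.H., Vavasis, S.A.: Exponential lower bounds for finding Brouwer fixed points. J. Complex. **5**, 379–416 (1989)
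12. Lieder, F.: On the convergence rate of the Halpern-iteration. Optim. Lett. **15**, 405–418 (2021)
13. Megretski, A., Rantzer, A.: System analysis via integral quadratic constraints. IEEE Trans. Autom. Control **42**, 819–830 (1997)
14. Megretski, A., Treil, S.: Power distribution inequalities in optimization and robustness of uncertain systems. J. Math. Syst. Estim. Control **3**, 301–319 (1993)
15. Rubinstein, A.: Settling the complexity of computing approximate two-player Nash equilibria. In: Proc. 57th IEEE FOCS, pp. 258–265 (2016)
16. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
17. Xu, H.K.: Viscosity approximation methods for nonexpansive mappings. J. Math. Anal. Appl. **298**, 279–291 (2004)
18. Yamada, I.: The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 473–504. North-Holland, Amsterdam (2001)
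19. Zhao, Y., Liu, X., Sun, R.: Iterative algorithms of common solutions for a hierarchical fixed point problem, a system of variational inequalities, and a split equilibrium problem in Hilbert spaces. J. Inequal. Appl. **2021**, Article 111 (2021)
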